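\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}[prop]{Remark}
\newtheorem{alg}[prop]{Algorithm}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\dv}{div}

\title{Partial point set matching under translations: the number of optimal correspondences is superpolynomial in the worst case and at most quasi-polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two point sets have equal size, a translation does not change their least-squares correspondence. This invariance is lost when a pattern of $m$ points is matched injectively into a larger set of $n$ points. The space of translations then splits into regions with different optimal correspondences, and it has been open whether the number of regions is polynomial in the plane. We show that it is not: there are planar point sets with $n^{\Omega(\log n/\log\log n)}$ regions. We also show that in $\IR^d$ there are at most $n^{2d}\,2^{O(d\log^4 m)}$ regions, where the published bounds are exponential in $m$. As a consequence, for rational input in fixed dimension, a globally optimal translation and correspondence can be computed exactly in quasi-polynomial time. The upper bound combines the substitutes property of the assignment problem with an entropy estimate. The lower bound comes from a recursively constructed planar flow network.
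\end{abstract}

\section{Introduction}
In point set registration, a transformation and a point-to-point correspondence have to be estimated together. Either one is easy to find once the other is known, so most algorithms alternate between the two. The iterative closest point algorithm~\cite{BM} obtains the correspondence from nearest neighbours. Methods based on optimal transport require it to be one-to-one. For instance, Wijesinghe and Chen~\cite{WC} compute it by matrix balancing along a central path and alternate this with updates of a rotation.

One reason for using optimal transport is an invariance property. For two sets of equal size, the least-squares assignment recovers the correspondence under any deformation that is the gradient of a convex function~\cite{CLC,WC}. Translations are the simplest case. They do not affect the assignment at all, and need not be estimated beforehand. The invariance disappears when one set contains outliers, or when a small pattern is sought in a large scene. The translation then decides which points are matched. It is natural to ask how many different correspondences can arise in this way.

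Rote~\cite{Rote} studied this question for a pattern of $m$ points and a scene of $n\ge m$ points. The optimal correspondences divide the plane of translations into convex regions, and he proved that a line meets the interiors of at most $m(n-m)+1$ of them. Whether the total number of regions is polynomial was left open, and it is the main open question in the work of Ben-Avraham et al.~\cite{BA}. They proved the lower bound $\Omega(m^2(n-m)^2)$ and the upper bound $O(n^2m^{3.5}(e\ln m+e)^m)$, with a similar upper bound in higher dimensions. They also gave an algorithm for the globally optimal translation that runs in time $O(n^3m^{7.5}(e\ln m+e)^m)$. We know of no better published bounds. For global alignment in the plane under rotations, see~\cite{BCS}.

Quasi-polynomial growth is known for parametric shortest paths, where the number of optimal paths can be $n^{\Theta(\log n)}$; see~\cite{Car,GR} and the references there. Those lower bounds use a single parameter, so by Rote's theorem they cannot be reproduced along a line of translations. A superpolynomial example must make real use of the second dimension.

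\subsection{Contributions}
Throughout, the cost is the sum of squared Euclidean distances, and every pattern point is matched to its own scene point. There are three results.

First, we answer the open question in the negative. Theorem~\ref{thm:lower} gives planar point sets with $m\le n$ and at least
\[
n^{c\log n/\log\log n}
\]
regions, where $c>0$ is an absolute constant. The translations in the example encode binary strings. We show how to append $B$ digits to these strings while multiplying the size of the example by only $B^{O(1)}$, after an initial cost of $2^{O(B)}$.

Second, Theorem~\ref{thm:upper} shows that in $\IR^d$ the number of regions is at most
\[
n^{2d}\,2^{O(d\log^4 m)}.
\]
A translation acts on the assignment problem as a linear price on the scene points. We compare many translations at once by passing to concave prices. If there were too many regions, some concave price would select more than $m$ points.

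Third, Theorem~\ref{thm:alg} shows that for fixed $d$ and rational input, the registration problem can be solved exactly in time $2^{O(\log^4m)}$ times a polynomial in the input length. In particular, it is not NP-hard unless every problem in NP has a quasi-polynomial algorithm.

Section~\ref{sec:upper} contains the upper bound and the algorithm. Section~\ref{sec:lower} contains the lower bound. A lemma on drawing planar graphs is proved in the appendix.

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$ and $x_+=\max(x,0)$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ denote the inner product, the 2-norm and the 1-norm. The all-one vector is $\mathbf 1$, and the standard basis vectors are $\mathbf e_1,\mathbf e_2,\ldots$. Inequalities between vectors are entrywise. The logarithm $\log$ has base $2$.

\section{Partial optimal transport}\label{sec:upper}

\subsection{Matching point sets under translations}
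Let $Y=\{y_1,\ldots,y_m\}$ and $Z=\{z_1,\ldots,z_n\}$ be sets in $\IR^d$ with $2\le m\le n$. A \emph{matching} is an injection $\tau:[m]\to[n]$. The registration problem is
\begin{equation}\label{eq:P}
\min_{t\in\IR^d}\ \min_\tau\Big\{\IF(\tau,t):=\sum_{i=1}^m\|y_i+t-z_{\tau(i)}\|^2\Big\}.
\end{equation}
Put $c_{i,j}=\|y_i-z_j\|^2$. Up to a term that does not depend on $\tau$, the cost $\IF(\tau,t)$ equals the affine function
\begin{equation}\label{eq:g}
g_\tau(t):=\sum_{i=1}^m\big(c_{i,\tau(i)}-\langle t,2z_{\tau(i)}\rangle\big).
\end{equation}
Hence $G:=\min_\tau g_\tau$ is concave and piecewise affine. A \emph{region} is a $d$-dimensional set of the form $\{t:G(t)=g_\tau(t)\}$, and $N(Y,Z)$ denotes the number of regions. The regions cover $\IR^d$, and $G$ has different gradients on different regions.

\subsection{Prices and substitutes}
For a price vector $p\in\IR^n$, consider the assignment problem
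\begin{equation}\label{eq:price}
\min_\tau\sum_{i=1}^m\big(c_{i,\tau(i)}-p_{\tau(i)}\big).
\end{equation}
Among the images $\tau([m])$ of its optimal matchings, let $S(p)$ be the one with the largest value of $\sum_{j\in S}2^j$. The next proposition is the classical substitutes property~\cite{Sh,KC}. We include the proof to account for ties.

\begin{prop}\label{prop:subs}
The map $S$ has the following properties.
\begin{itemize}
\item[(S1)] $|S(p)|$ does not depend on $p$.
\item[(S2)] $S(p+h\mathbf 1)=S(p)$ for every $h\in\IR$.
\item[(S3)] If $p'\le p$, $p'_j=p_j$ and $j\in S(p)$, then $j\in S(p')$.
\end{itemize}
\end{prop}
\begin{proof}
Only (S3) needs an argument. Suppose $j\notin S(p')$, and take optimal matchings with images $S(p)$ and $S(p')$. Both cover $Y$, so the alternating path that starts at $z_j$ ends at a point $z_{j'}$ with $j'\in S(p')\setminus S(p)$. Exchange the two matchings along this path. The images become $S(p)-j+j'$ and $S(p')+j-j'$, and the sum of the two objective values changes by $p'_{j'}-p_{j'}\le0$. So both new matchings are optimal. One of them has a larger tie-breaking value than the matching it replaced, a contradiction.
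\end{proof}

We call any map $S:\IR^n\to2^{[n]}$ with (S1)--(S3) a \emph{selection rule}. If $S$ is a selection rule, then so is $p\mapsto[n]\setminus S(-p)$.

Fix a selection rule and vectors $a_1,\ldots,a_n\in\IR^d$. For $t\in\IR^d$, let $S_t$ be the set selected at the prices $p_j=\langle t,a_j\rangle$. In (\ref{eq:g}) we have $a_j=2z_j$. For a finite nonempty set $\Sigma\subset\IR^d$, the set of \emph{active} indices is
\[
\act(\Sigma):=\bigcup_{t\in\Sigma}S_t\setminus\bigcap_{t\in\Sigma}S_t .
\]
By (S1), the number $\rho(\Sigma):=|S_t\cap\act(\Sigma)|$ is the same for all $t\in\Sigma$.

\begin{definition}
An \emph{envelope} of $\Sigma$ is a price vector of the form
\[
p_j=\min_{t\in\Sigma'}\big(\langle t,a_j\rangle+h_t\big),\qquad \emptyset\ne\Sigma'\subseteq\Sigma,\quad h_t\in\IR .
\]
A set $X\subseteq[n]$ is \emph{$\Sigma$-feasible} if $X\subseteq S(p)$ for some envelope $p$ of $\Sigma$.
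\end{definition}

\begin{prop}\label{prop:size}
If $X\subseteq\act(\Sigma)$ is $\Sigma$-feasible, then $|X|\le\rho(\Sigma)$.
\end{prop}
\begin{proof}
Let $p$ be an envelope, let $j\in\bigcap_{t\in\Sigma}S_t$, and let $t$ attain the minimum that defines $p_j$. Then $p$ lies below the prices of $t$ shifted by $h_t$, with equality at $j$. By (S2) and (S3), $j\in S(p)$. Thus $S(p)$ contains the whole intersection, and by (S1) it has exactly $\rho(\Sigma)$ other elements.
\end{proof}

\subsection{Separated sets of translations}
Let $T\subseteq[n]$. We say that two sets $\Sigma_0,\Sigma_1\subset\IR^d$ are \emph{separated on $T$} if $T$ has a linear order $\prec$ such that
\begin{equation}\label{eq:sep}
\langle t_1-t_0,\;a_{j'}-a_j\rangle\ge0\qquad\text{for all } t_0\in\Sigma_0,\ t_1\in\Sigma_1 \text{ and } j\prec j'.
\end{equation}
The two sets need not be disjoint. Separation allows feasible sets to be merged.

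\begin{prop}[Merging]\label{prop:merge}
Assume (\ref{eq:sep}). For $b=0,1$, let $X_b\subseteq T$ be $\Sigma_b$-feasible. If every element of $X_1$ precedes every element of $X_0$, then $X_0\cup X_1$ is $(\Sigma_0\cup\Sigma_1)$-feasible.
\end{prop}
\begin{proof}
Let $p^b$ be an envelope of $\Sigma_b$ with $X_b\subseteq S(p^b)$. Given $j\prec j'$, let $t_1$ attain the minimum in $p^1_{j'}$, and let $t_0$ attain the minimum in $p^0_j$. Then
\[
p^1_{j'}-p^1_j\ge\langle t_1,a_{j'}-a_j\rangle\ge\langle t_0,a_{j'}-a_j\rangle\ge p^0_{j'}-p^0_j .
\]
So $p^1-p^0$ is nondecreasing along $\prec$. Choose $h$ with $p^1-p^0\le h$ on $X_1$ and $p^1-p^0\ge h$ on $X_0$. The vector $p=\min(p^0,p^1-h\mathbf 1)$ is an envelope of $\Sigma_0\cup\Sigma_1$. It agrees with $p^0$ on $X_0$ and with $p^1-h\mathbf 1$ on $X_1$. By (S2) and (S3), $S(p)$ contains both sets.
\end{proof}

Large separated subsets always exist. This is a simple relative of the same-type lemma of B\'ar\'any and Valtr~\cite{BV}.

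\begin{prop}\label{prop:sep}
Let $|T|=q\ge2$. Every finite nonempty set $\Sigma\subset\IR^d$ has subsets $\Sigma_0,\Sigma_1$ that are separated on $T$, each of size at least $q^{-8d}|\Sigma|$.
\end{prop}
\begin{proof}
Consider the $M=\binom q2$ differences $v=a_{j'}-a_j$ with $j<j'$ in $T$. For each $v$, choose at most $4M$ quantiles of the values $\langle t,v\rangle$, $t\in\Sigma$, so that each open interval in their complement contains the values of at most $|\Sigma|/(4M)$ points. Classify the points $t\in\Sigma$ by whether each $\langle t,v\rangle$ is less than, equal to, or greater than each of its quantiles. The classes are cut out by at most $4M^2\le q^4$ hyperplanes, so there are at most $(2q^4+1)^d\le q^{6d}$ of them.

Pick two points of $\Sigma$ independently and uniformly. With probability at most $1/4$, their values share an open interval for some $v$. Each point lies in a class of size less than $|\Sigma|/(4q^{6d})$ with probability at most $1/4$. Hence some pair $(t_0^*,t_1^*)$ avoids all three events. Let $\Sigma_0,\Sigma_1$ be the classes of these two points. They have the required size, and for each $v$ the sign of $\langle t_1-t_0,v\rangle$ is constant on $\Sigma_0\times\Sigma_1$. Ordering $T$ by $\langle t_1^*-t_0^*,a_j\rangle$, with ties broken arbitrarily, gives (\ref{eq:sep}).
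\end{proof}

\subsection{A quasi-polynomial bound}
The key step is to find a large subset of $\Sigma$ with noticeably fewer active indices. We build a binary tree of separated sets and send the active indices to different leaves, in a way that respects Prop.~\ref{prop:merge}. The indices that are active at their own leaves then form a feasible set. The difficulty is that an index might be sent precisely to the few leaves where it is inactive. To prevent this, we hide each forced step among many random ones.

\begin{prop}[Reduction of the active set]\label{prop:reduce}
Let $|\act(\Sigma)|=q\ge2$ and $k=\lceil\log q\rceil$. There is a subset $\Sigma'\subseteq\Sigma$ with
\[
|\Sigma'|\ge2^{-256dk^3}|\Sigma|\qquad\text{and}\qquad|\act(\Sigma')|\le 3q/4 .
\]
\end{prop}
\begin{proof}
Let $T=\act(\Sigma)$. Replacing $S$ by $p\mapsto[n]\setminus S(-p)$ and each $a_j$ by $-a_j$ complements every $S_t$ and preserves all active sets. We may therefore assume $\rho(\Sigma)\le q/2$.

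Put $w=32k$. Apply Prop.~\ref{prop:sep} repeatedly to build a complete binary tree of depth $kw$. Each node $\nu$ carries a nonempty set $\Sigma_\nu$, and the root carries $\Sigma$. The children $0$ and $1$ of $\nu$ carry subsets of $\Sigma_\nu$ that are separated on $T$ by an order $\prec_\nu$. Every leaf has at least $q^{-8dkw}|\Sigma|\ge2^{-256dk^3}|\Sigma|$ points, and its active indices lie in $T$. Suppose, for a contradiction, that every leaf has more than $3q/4$ active indices.

\emph{Routing.} We move the elements of $T$ down the tree in groups, in $k$ stages of $w$ levels each. Initially $T$ is a single group at the root. In one stage, each group $X$ does the following with fresh randomness.
\begin{enumerate}
\item It chooses $i\in[w]$ uniformly and takes $i-1$ uniformly random steps, arriving at a node $\nu$.
\item It splits into a lower half $X_1$ and an upper half $X_0$ with respect to $\prec_\nu$, where $|X_1|=\lfloor|X|/2\rfloor$. The half $X_b$ moves to child $b$.
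\item Each nonempty half becomes a group and takes $w-i$ uniformly random steps.
\end{enumerate}
At most one group arrives at any node. After $k$ stages, each $j\in T$ is alone at a leaf $\lambda(j)$. Call $j$ \emph{good} if $j\in\act(\Sigma_{\lambda(j)})$.

\emph{At most $q/2$ indices are good.} We claim that the good indices passing through a node $\nu$ form a $\Sigma_\nu$-feasible set. At a leaf there is at most one such index, and it belongs to $S_t$ for some $t\in\Sigma_\nu$. At a node where no split occurs, the claim is inherited from a child. At a node where a split occurs, it follows from Prop.~\ref{prop:merge}. At the root, Prop.~\ref{prop:size} now shows that at most $q/2$ indices are good, in every outcome.

\emph{Each $\lambda(j)$ is nearly uniform.} Fix $j$ and a stage, and condition on everything that happened before this stage. The group $X\ni j$ and its node are then known. Let $b_1,\ldots,b_w\in\{0,1\}$ be the steps of $j$ in the stage. Let $\beta_i$ be the child to which $j$ would be sent if $X$ were split after the steps $b_1,\ldots,b_{i-1}$. Put $\xi_i=1$ if $b_i=\beta_i$, and $\xi_i=-1$ otherwise. The probability of the string $(b_1,\ldots,b_w)$ is
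\[
\frac1w\sum_{i=1}^w2^{-(w-1)}\,\frac{1+\xi_i}2=2^{-w}\Big(1+\frac1w\sum_{i=1}^w\xi_i\Big).
\]
Under the uniform distribution on strings, the $\xi_i$ are independent uniform signs, because $\beta_i$ depends only on earlier steps. Hence the density in parentheses has second moment $1+1/w$. By Jensen's inequality, the relative entropy of the string with respect to the uniform distribution is at most $\ln(1+1/w)\le1/w$.

By convexity, the same bound holds when we condition only on the earlier steps of $j$. The chain rule then bounds the relative entropy of $\lambda(j)$ with respect to a uniform leaf $\lambda$ by $k/w=1/32$. By Pinsker's inequality~\cite{CT}, their total variation distance is at most $1/8$. The expected number of good indices is therefore at least
\[
\sum_{j\in T}\Big(\Pr[j\in\act(\Sigma_\lambda)]-\frac18\Big)>\frac{3q}4-\frac q8>\frac q2 ,
\]
a contradiction.
\end{proof}

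\begin{prop}\label{prop:count}
Let $q\ge2$. If the sets $S_t$, $t\in\Sigma$, are pairwise different and $|\act(\Sigma)|\le q$, then $|\Sigma|\le2^{768d\lceil\log q\rceil^4}$.
\end{prop}
\begin{proof}
Since $(3/4)^3<1/2$, at most $3\lceil\log q\rceil$ applications of Prop.~\ref{prop:reduce} leave a subset with fewer than two active indices. Two different sets of equal size differ in at least two indices, so this subset is a single point.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $Y,Z\subset\IR^d$ with $|Y|=m$, $|Z|=n$ and $2\le m\le n$,
\[
N(Y,Z)\le(mn^2)^d\;2^{768d\lceil2\log m\rceil^4}.
\]
\end{theorem}
\begin{proof}
As in~\cite{BA}, we first fix the nearest neighbours. The hyperplanes $\|y_i+t-z_j\|=\|y_i+t-z_{j'}\|$ cut $\IR^d$ into at most $(mn^2)^d$ open cells. On each cell, the $m$ points of $Z$ nearest to $y_i+t$ are fixed. An optimal matching sends $y_i$ to one of them, since otherwise one of them is unused and cheaper. So at most $m^2$ indices are ever used in a given cell.

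Choose one interior point $t$ of each region, off these hyperplanes. The gradient of $G$ at $t$ is $-2\sum_{j\in S_t}z_j$, so different chosen points have different sets $S_t$. Now apply Prop.~\ref{prop:count} with $q=m^2$ to the chosen points in each cell.
\end{proof}

\begin{rem}[Outliers in both sets]
Suppose that each $y_i$ may also stay unmatched at a fixed penalty. Give $y_i$ a private dummy partner with that cost. Up to a common term, the problem takes the form (\ref{eq:price}), with price $2\langle t,y_i\rangle$ on the dummy and price $2\langle t,z_j\rangle-\|t\|^2$ on $z_j$. These prices are linear in $(t,\|t\|^2)\in\IR^{d+1}$, and forbidden pairs do not affect the proof of Prop.~\ref{prop:subs}. By Prop.~\ref{prop:count}, some family of $2^{O(d\log^4n)}$ matchings contains an optimal one for every $t$.
\end{rem}

\subsection{Exact registration}
The regions can be explored by the standard method of outer approximation; for one parameter, see~\cite{ES}. Given $t$, let the \emph{oracle} return a matching that minimizes $(g_\tau(t),\partial_1g_\tau,\ldots,\partial_dg_\tau)$ lexicographically. This is one assignment problem.

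\begin{alg}\label{alg}
Let $Q$ be a rational box containing all points $z_j-y_i$. Let $\cT$ consist of the oracle's answer at $t=0$.
\begin{itemize}
\item Call the oracle at each vertex of the polytopes $\{t\in Q:g_\tau(t)=\min_{\tau'\in\cT}g_{\tau'}(t)\}$, $\tau\in\cT$. If some answer is strictly better at its vertex than every member of $\cT$, add it to $\cT$ and repeat this step.
\item For each $\tau\in\cT$, put $t_\tau=m^{-1}\sum_i(z_{\tau(i)}-y_i)$. Output the pair $(\tau,t_\tau)$ of least cost.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:alg}
For fixed $d$ and rational $Y,Z\subset\IR^d$, Alg.~\ref{alg} computes a global minimizer of (\ref{eq:P}) in time $2^{O(\log^4m)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
The oracle's answer at $t$ is optimal at $t+(\epsilon_1,\ldots,\epsilon_d)$ whenever the $\epsilon_i$ are positive and $\epsilon_1$ and all ratios $\epsilon_{i+1}/\epsilon_i$ are small. Such points form an open set. So each added matching defines a new region, and $|\cT|\le N(Y,Z)$. Each round involves $N(Y,Z)^{O(d)}$ vertices, up to a constant depending on $d$, and these have polynomial bit length. The time bound follows from Theorem~\ref{thm:upper}.

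At termination, $G=g_\tau$ at the vertices of the polytope of each $\tau\in\cT$. Since $G$ is concave and $G\le g_\tau$, equality holds on the whole polytope. Thus $\cT$ contains an optimal matching for every $t\in Q$. For any matching $\tau$, the best translation is $t_\tau$, which lies in $Q$. Hence the output is a global minimizer.
\end{proof}

\section{Planar monotone networks}\label{sec:lower}
We now construct planar point sets with many regions. We first build a flow network in which the flow on each edge increases with the potential drop, that is, a monotone network in the sense of Minty~\cite{Mi}. The translation prescribes the potentials of certain vertices, called terminals. We then convert the network into point sets.

\subsection{Admissible networks}
\begin{definition}\label{def:net}
A \emph{network with $\ell$ digits} is a simple plane graph with oriented edges and the following data. Each edge has a flow vector $F(e)\in\IZ^\ell$, and each vertex has a potential vector $V(v)\in\IR^\ell$. Some vertices $x$ are \emph{terminals}. They have pairwise different positions $a(x)\in\IR^2$, unrelated to the drawing, and satisfy
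\begin{equation}\label{eq:term}
V_j(x)=\langle(1,j),a(x)\rangle,\qquad j\in[\ell].
\end{equation}
At every other vertex, the net outflow $\dv F$ is zero.

The \emph{drop} of an edge $e$ from $u$ to $v$ is $D(e)=V(u)-V(v)$. The network is \emph{admissible} if every edge with $D\neq0$ has a nonempty interval $J\subseteq[\ell]$ such that
\begin{itemize}
\item[(A1)] $F_j=D_j=0$ for all $j$ above $J$;
\item[(A2)] $D_j>0$ and $F_j>\sum_{i<j}|F_i|$ for all $j\in J$;
\item[(A3)] $D_j=0$ for all $j$ below $J$, or $F_j=0$ for all $j$ below $J$.
\end{itemize}
A \emph{marker} for digit $j$ is an edge with $J=\{j\}$ whose flow vector is a multiple of $\mathbf e_j$.
\end{definition}

Let $\Lambda$ be a large number. For a sign string $\sigma\in\{-1,1\}^\ell$, define a flow, a potential and a translation by
\begin{equation}\label{eq:state}
f_e(\sigma)=\sum_jF_j(e)\sigma_j,\qquad \phi_v(\sigma)=\sum_j\Lambda^jV_j(v)\sigma_j,\qquad t(\sigma)=\sum_j\Lambda^j\sigma_j\,(1,j).
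\end{equation}
By (\ref{eq:term}), $\phi_x(\sigma)=\langle t(\sigma),a(x)\rangle$ at each terminal. For an edge $e$ from $u$ to $v$, write $\delta_e=\phi_u-\phi_v$.

\begin{prop}\label{prop:mono}
In an admissible network with $\Lambda$ sufficiently large, every edge satisfies
\begin{equation}\label{eq:mono}
f_e(\sigma)>f_e(\sigma')\ \Longrightarrow\ \delta_e(\sigma)\ge\delta_e(\sigma').
\end{equation}
On a marker for digit $j$, both $f_e(\sigma)$ and $\delta_e(\sigma)$ are nonzero and have the sign of $\sigma_j$.
\end{prop}
\begin{proof}
Edges with $D=0$ satisfy (\ref{eq:mono}) trivially. Choose $\Lambda$ so that $\Lambda^jD_j>\sum_{i<j}\Lambda^i|D_i|$ for all other edges and all $j\in J$. If $\sigma$ and $\sigma'$ agree on $J$, then by (A1) and (A3) they give equal flows or equal drops. Otherwise, let $j$ be the largest index in $J$ at which they differ. By (A1) and (A2), the difference of the flows and the difference of the drops both have the sign of $\sigma_j-\sigma'_j$. The statement on markers follows from the same choice of $\Lambda$.
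\end{proof}

\subsection{Appending a block of digits}
Condition (A2) forces the flows on an edge to double from one digit to the next, much as the capacities do in Zadeh's networks~\cite{Za}. An edge that carries $B$ digits therefore needs a flow of order $2^B$. The construction keeps such factors from multiplying.

When we append $B$ digits, the old network receives potential zero in all new coordinates. Its terminals then violate (\ref{eq:term}), and each of them must be repaired. One large flow performs all the repairs along a curve, one after another. Each repair uses up only a small part of this flow and passes the rest on. Later curves run beside the large flow and never cross it.

\begin{prop}\label{prop:build}
For all integers $B,r\ge1$, there is an admissible network with $L=rB$ digits and a marker for every digit. It has at most $2^{B+4}(5B)^r$ vertices, and $\|F(e)\|_1\le2^{B+1}(3B)^r$ on every edge.
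\end{prop}
\begin{proof}
We keep two kinds of auxiliary polygonal arcs in the drawing. Each terminal has a \emph{stub}, which starts at the terminal and is otherwise disjoint from the graph and from the other stubs. The \emph{guides} are pairwise disjoint oriented arcs that avoid the vertices and meet the edges and stubs in finitely many transversal \emph{crossings}. Every stub has exactly one crossing. The \emph{weight} of a crossing is $\|F(e)\|_1$ if it lies on an edge $e$, and $\|\dv F(x)\|_1$ if it lies on the stub of $x$.

For $i=0,\ldots,r$ and every $\Gamma\ge2L$, we construct an admissible network with $\ell=iB$ digits, a marker for each digit, and $2^i$ guides, such that the following hold.
\begin{itemize}
\item[(I1)] Each terminal has position $s\,(1,0)$, or $s\,(-j_0-\frac12,1)$ with $j_0\in[\ell]$. The number $s>0$ is its \emph{scale}, and different terminals have different scales.
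\item[(I2)] Along each guide, the scales of the successive stubs decrease by factors greater than $\Gamma$.
\item[(I3)] Every crossing has weight less than $U:=(3B)^i$.
\end{itemize}
The drawing, including stubs and guides, will not depend on $\Gamma$. For $i=0$, take one isolated terminal at $(1,0)$, its stub, and one guide.

To pass from $i$ to $i+1$, take the network of step $i$ with a sufficiently large parameter $\Gamma'$ in place of $\Gamma$. Write vectors as (old part; new part). Number the new digits $1,\ldots,B$, so that new digit $k$ is digit $\ell+k$. Extend all old flow and potential vectors by zeros. The old edges stay admissible, and the old terminals cease to be terminals. Define
\begin{equation}\label{eq:gamma}
\gamma_k=U\sum_{j=k}^B2^{j-k}\mathbf e_j\quad(k\in[B]),\qquad\gamma_{B+1}=0,\qquad\text{so that}\quad\gamma_k=U\mathbf e_k+2\gamma_{k+1}.
\end{equation}
All further changes take place in disjoint thin neighbourhoods of the guides. We view each neighbourhood as a long horizontal strip. The guide is its axis, directed to the right, and the crossing arcs are vertical and far apart.

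\emph{Step 1: the drawing.} Near each crossing, use local coordinates in which the crossing is the origin and the strip has half-width $B+2$. Insert the vertices
\[
\alpha=v_0^\pm=(0,0),\qquad\beta=(1,0),\qquad v_k^\pm=(0,\pm k),\qquad w_k^\pm=(k-B-1,\pm k)\qquad(k\in[B]).
\]
Draw straight edges $v^\pm_{k-1}\to v^\pm_k$ and $v_k^\pm\to w_k^\pm$ for $k\in[B]$, and $v_k^\pm\to\beta$ for $1\le k<B$.

If the crossing lies on an edge $e$, the vertical path from $v_B^-$ to $v_B^+$ replaces that portion of $e$. The old flow $F(e)$ runs along this path and along the remaining pieces of $e$. In this case, let $W$ be the old potential of the tail of $e$.

If the crossing lies on the stub of $x$, the part of the stub from $x$ to the first of $v_B^\pm$ becomes an edge, and the rest of the stub is erased. We send the old flow $\dv F(x)$ from $\alpha$ to $x$ along the resulting path. In this case, let $W$ be the old potential of $x$.

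Along the axis, join each $\beta$ to the next $\alpha$. Add a path of $2(2^B-1)$ \emph{ramp vertices} leading into the first $\alpha$, and another such path leading out of the last $\beta$. All these \emph{axis edges} point to the right.

\emph{Step 2: scales and potentials.} List the following vertices of the strip: the first ramp; then, for each crossing in turn,
\[
\alpha,\ w_1^+,\ldots,w_B^+,\ w_1^-,\ldots,w_B^-,\ \beta;
\]
and finally the second ramp. If $\alpha$ comes from the stub of $x$, it receives the scale of $x$. Give the other listed vertices scales $s(\cdot)$ so that the scales decrease along the list by factors greater than $\Gamma$, and so that all scales in all strips are different. By (I2), this is possible when $\Gamma'$ is large enough. The vertex $v_k^\pm$ shares the scale of $w_k^\pm$.

The new terminals and their positions are as follows. A ramp vertex or a vertex $\beta$ of scale $s$ has position $s\,(1,0)$. The vertex $w_k^\pm$ has position $s(w_k^\pm)\,(-\ell-k-\frac12,1)$. A vertex $\alpha$ that comes from the stub of $x$ has position $a(x)$. The potentials of these terminals are given by (\ref{eq:term}). If $\alpha$ comes from an edge, it is not a terminal, and we put $V(\alpha)=(W;s(\alpha)\mathbf 1)$. In both cases the old part of $V(\alpha)$ is $W$. Finally, put
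\[
V(v_k^\pm)=\Big(W;\ \big(s(w_k^\pm)\,(j-k-\tfrac12)_+\big)_{j\in[B]}\Big),\qquad k\in[B].
\]
In particular, $V(v_B^\pm)=(W;0)$. Hence every edge made from a stub has drop zero. So does every piece of an old edge except the last, which keeps the old flow and drop. These edges are admissible, and the old markers survive.

\emph{Step 3: flows.} Write $2\gamma_1$ as a sum of $2(2^B-1)$ terms $U\mathbf e_k$, in order of nonincreasing $k$. The edges leaving the vertices of the first ramp carry the successive partial sums. The edges entering the vertices of the second ramp carry the same sums in reverse order. The other axis edges carry $2\gamma_1$. The table lists the new parts of all flows. Only its first row can have a nonzero old part, which was specified in Step~1.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
edge & new part of $F$ & $J$ (new digits) & vanishes below $J$\\\hline
$v^\pm_{k-1}\to v^\pm_k$ & $\gamma_k$ & $k,\ldots,B$ & $D$\\
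$v^\pm_k\to w^\pm_k$ & $U\mathbf e_k$ & $k$ & $F$\\
$v^\pm_k\to\beta$ & $\gamma_{k+1}$ & $k+1,\ldots,B$ & $F$\\
axis edge & a partial sum of $2\gamma_1$ & its support & $F$\\\hline
\end{tabular}
\end{center}
By (\ref{eq:gamma}), the new part of the flow is conserved at every $\alpha$ and every $v_k^\pm$. The old part is conserved everywhere except at those $\alpha$ that are terminals.

We check admissibility. The last column is immediate from the definitions, and gives (A3). On $v_k^\pm\to w_k^\pm$, the drop is $0$ in the new digits $j>k$ and is $s(w_k^\pm)/2$ in new digit $k$. So this edge is admissible, and it is a marker for new digit $k$. For the other three rows, (A1) is vacuous. The flow inequality in (A2) follows from the doubling in (\ref{eq:gamma}); in the first row we also use that the old part has norm less than $U$, by (I3). For the drop inequality, note that every positive new coordinate of a vertex of scale $s$ lies in $[s/2,Ls]$. In each of the three rows, the tail has positive coordinates on $J$, and its scale exceeds that of the head by a factor greater than $2L$. Hence $D_j>0$ on $J$.

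\emph{Step 4: stubs and guides.} Replace the guide by two horizontal guides at heights $\pm(B+1)$, both directed to the right. Draw the stubs of the ramp vertices, of $\beta$ and of $w_k^+$ vertically upward across the upper guide. Draw those of $w_k^-$ vertically downward across the lower guide. If $\alpha$ is a terminal, its stub runs straight to $(-B-1,\frac12)$ and then upward. No stub meets an edge or another stub. Both guides meet their stubs in the order of the list in Step~2, which gives (I2). Property (I1) holds by construction.

The only edges that the new guides cross are pieces of old edges and of old stubs, and these crossings have weight less than $U$. The stubs of $\alpha$, $w_k^\pm$ and the ramp vertices have weight at most $U$. At $\beta$, the net outflow is $2\gamma_1-2\sum_{k\ge2}\gamma_k=2U\mathbf 1$, of norm $2BU$. All weights are therefore less than $3BU$, which is (I3) for step $i+1$.

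\emph{Step 5: size.} Let $R_i$ be the number of crossings at step $i$. Each crossing produces $2B+3$ new ones, and the two ramps of a strip produce fewer than $2^{B+2}$. Thus $P_i:=R_i+2^{B+2}2^i$ satisfies $P_0\le2^{B+3}$ and $P_{i+1}\le5BP_i$. The step adds at most $(4B+2)R_i+2^{B+2}2^i\le6BP_i$ vertices. Summing over $i<r$ gives the bound on the vertices. Every new flow vector has norm at most $2^{B+1}U$.
\end{proof}

\begin{rem}[The second dimension]
The potential of $w_k^\pm$ is negative in digit $\ell+k$ and positive in all later digits. The first property lets it absorb flow from a vertex whose potential in digit $\ell+k$ is zero. The second lets it lie beside the shared flow in all later digits. Terminals of this kind exist because each digit moves the translation in its own direction $(1,j)$.
\end{rem}

\subsection{From networks to point sets}
The pattern points that represent an edge must be able to choose only between its two endpoints. The next proposition provides suitable locations for them. It is a strict variant of conforming Delaunay subdivision~\cite{ET}, and is proved in the appendix.

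\begin{prop}\label{prop:draw}
Let $H$ be a simple planar graph with $N$ vertices, some of which have prescribed distinct positions $a(x)\in\IR^2$. There are an invertible linear map $A$, a subdivision of $H$ with $O(N^6)$ vertices, and a placement of its vertices at distinct points of $\IR^2$, with two properties. Each prescribed vertex $x$ lies at $Aa(x)$. For each edge $e$, there is a point $o_e$ whose nearest vertices are exactly the two endpoints of $e$.
\end{prop}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every sufficiently large $n$, there are sets $Y,Z\subset\IR^2$ with $|Y|\le|Z|=n$ and
\[
N(Y,Z)\ge n^{c\log n/\log\log n}.
\]
\end{theorem}
\begin{proof}
Take the network of Prop.~\ref{prop:build} with $B$ large and $r=\lfloor B/\log B\rfloor$. Its size and its flow norms are $2^{O(B)}$. Fix $\Lambda$ as in Prop.~\ref{prop:mono}, and apply Prop.~\ref{prop:draw} with the terminal positions prescribed. All pieces of a subdivided edge keep its flow. One piece keeps its drop, and the others have drop zero. Thus (\ref{eq:mono}) and the markers are preserved. We identify each vertex with its point in the plane and replace $t(\sigma)$ by $A^{-\top}t(\sigma)$. Then $\phi_x(\sigma)=\langle t(\sigma),x\rangle$ at every terminal $x$. For now, we allow repeated points in $Y$ and $Z$.

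\emph{The scene.} Put $\mu_e=\|F(e)\|_1$ and $n_e(\sigma)=(\mu_e+f_e(\sigma))/2$, which is an integer between $0$ and $\mu_e$. Each edge $e$ will have $\mu_e$ pattern points $y_{e,1},\ldots,y_{e,\mu_e}$. The intended matching $\tau_\sigma$ sends the first $n_e(\sigma)$ of them to the tail of $e$ and the others to its head. By flow conservation, a non-terminal vertex $v$ receives exactly $\frac12\sum_{e\ni v}\mu_e$ points, for every $\sigma$. Put that many copies of $v$ into $Z$. For a terminal $x$, put $\sum_{e\ni x}\mu_e$ copies of $x$ into $Z$. Then $\tau_\sigma$ can be taken to be injective, and it uses all copies of all non-terminals. Moreover, $|Z|=2^{O(B)}$.

\emph{The pattern.} By (\ref{eq:mono}), there are thresholds $\theta_{e,i}$ such that, for all $\sigma$,
\begin{equation}\label{eq:thr}
\delta_e(\sigma)\ge\theta_{e,i}\ \text{ if } i\le n_e(\sigma),\qquad\delta_e(\sigma)\le\theta_{e,i}\ \text{ if } i>n_e(\sigma).
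\end{equation}
On markers we take $\theta_{e,i}=0$, and then both inequalities are strict. Let $\chi_v=0$ for terminals and $\chi_v=1$ otherwise. Let $\eta>0$ be small, and let $\epsilon>0$ be much smaller. For an edge $e$ from $u$ to $v$, let $y_{e,i}$ be the point $y$ nearest to $o_e$ that satisfies
\begin{equation}\label{eq:y}
\big(\|y-u\|^2+\eta\chi_u\big)-\big(\|y-v\|^2+\eta\chi_v\big)=2\epsilon\,\theta_{e,i}.
\end{equation}
The function $\|y-u\|^2-\|y-v\|^2$ is affine, nonconstant and zero at $o_e$. So $y_{e,i}$ exists, and it tends to $o_e$ as $\eta,\epsilon\to0$.

\emph{Optimality.} Fix $\sigma$ and consider the translation $t=\epsilon\,t(\sigma)$. Give each copy of a vertex $v$ the dual weight
\[
\omega_v=\eta\chi_v+2\langle t,v\rangle-2\epsilon\,\phi_v(\sigma).
\]
This weight is zero at terminals. At the other vertices it is positive, because $\epsilon$ is much smaller than $\eta$. Up to a term that does not depend on $v$, the quantity $\|y+t-v\|^2+\omega_v$ equals
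\begin{equation}\label{eq:score}
\|y-v\|^2+\eta\chi_v-2\epsilon\,\phi_v(\sigma).
\end{equation}
For $y=y_{e,i}$ and small $\eta,\epsilon$, the defining property of $o_e$ shows that only the endpoints of $e$ can minimize (\ref{eq:score}). By (\ref{eq:y}), the value at the tail minus the value at the head is $2\epsilon(\theta_{e,i}-\delta_e(\sigma))$. So by (\ref{eq:thr}), $\tau_\sigma$ sends every pattern point to a minimizer. Since the weights are nonnegative, every matching $\tau$ satisfies
\[
\IF(\tau,t)\ge\sum_{y\in Y}\min_{z\in Z}\big(\|y+t-z\|^2+\omega_z\big)-\sum_{z\in Z}\omega_z .
\]
Equality holds for $\tau_\sigma$, because it uses every point of positive weight. Therefore every optimal matching attains equality, and sends every pattern point to a minimizer of (\ref{eq:score}).

On a marker for digit $j$, the minimizing vertex is unique. It is the tail if $\sigma_j=1$ and the head if $\sigma_j=-1$. Hence no matching is optimal at $\epsilon\,t(\sigma)$ for two different strings $\sigma$.

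\emph{Counting.} A sufficiently small perturbation of the points creates no new optimal matching at these finitely many translations. Neither does the addition of remote points to $Z$. We may therefore make all points distinct and enlarge $Z$ as we wish. No region contains two of the translations, so $N(Y,Z)\ge2^{rB}$. Given $n$, take $B$ to be the integer part of a small constant multiple of $\log n$, so that $|Z|\le n$, and enlarge $Z$ to $n$ points. Then $rB=\Omega(\log^2n/\log\log n)$.
\end{proof}

\subsection{Conclusion}
The planar example can be placed in $\IR^d$ for any $d\ge2$. So in each fixed dimension $d\ge2$, the largest possible number of regions for a scene of $n$ points lies between $2^{\Omega(\log^2n/\log\log n)}$ and $2^{O(\log^4n)}$. Outliers can thus create superpolynomially many competing correspondences under translations alone, while exact registration remains possible in quasi-polynomial time.

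Two questions remain. We have not determined the correct exponent between the two bounds. Also, Theorem~\ref{thm:lower} excludes polynomial time only for methods that list all regions. It does not decide whether (\ref{eq:P}) can be solved in polynomial time by other means.

\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:draw}}
We use a theorem of Pach and Wenger~\cite{PW}: for every planar graph with $N$ vertices and every assignment of its vertices to distinct points of the plane, there is a crossing-free drawing with the vertices at those points, in which each edge is a polygonal arc with $O(N)$ bends.

Take such a drawing of $H$, with the unprescribed vertices placed arbitrarily. It has $O(N^2)$ segments. Rotate it so that no segment is vertical. Draw a vertical line through each vertex and each bend, and subdivide the edges wherever they meet these lines. This gives $O(N^2)$ slabs.

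Consider an edge that joins two consecutive vertical lines. Call a height $h$ a \emph{witness} for this edge if, on each of the two lines, the endpoint of the edge is the unique vertex whose height is nearest to $h$. We redraw the inside of each slab so that every edge has a witness.

Suppose that $k$ segments cross the slab. They are ordered from bottom to top, and can meet only on its boundary. Choose heights $h_1<\cdots<h_k$ very close to those of their left endpoints, and heights $h'_1<\cdots<h'_k$ very close to those of their right endpoints. We can pass from the first sequence to the second in at most $k$ moves, changing one entry at a time and keeping the sequence strictly increasing. To do so, first raise the entries with $h'_i>h_i$, from top to bottom. Then lower the entries with $h'_i<h_i$, from bottom to top.

Insert one vertical line into the slab for each sequence in this process, with vertices at the $k$ heights of that sequence. Replace the $i$-th segment by the path through the $i$-th vertices of these lines. The first edge of this path has witness $h_i$, and the last has witness $h'_i$. An intermediate horizontal edge has its own height as a witness. An intermediate edge that is not horizontal stays strictly between its two horizontal neighbours, and the mean of their heights is a witness. If it has no upper neighbour, any sufficiently large height is a witness, and symmetrically if it has no lower neighbour. Since $k=O(N^2)$, the resulting subdivision has $O(N^6)$ vertices.

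Finally, stretch the horizontal axis by a large factor $K$, and let $A$ be the rotation followed by this stretch. Let $e$ join the lines with abscissas $K\xi$ and $K\xi'$, and let $h$ be its witness. Define $o_e$ as the point at height $h$ that is equidistant from the endpoints of $e$. Its abscissa is $K(\xi+\xi')/2+O(1/K)$. The other vertices on these two lines are strictly farther from $o_e$, because $h$ is a witness. For a vertex on any other line, the squared horizontal distance is larger by $\Omega(K^2)$, while all vertical distances are independent of $K$. So for large $K$, the nearest vertices to $o_e$ are exactly the endpoints of $e$. \qed

\end{document}
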